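# Compositional Generalization without Labels, Slots, or a Known Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for compositional generalization usually give the learner a slot-based architecture and the rule by which slots combine. We show that both can be recovered from unlabeled data, provided the components are less smooth than the function that composes them. An arbitrarily small random perturbation of the components creates such a gap. We prove that every smooth map which merges nearby images into a valid image, and reproduces an image given identical copies of it, must copy each true slot from one of its inputs. Two generalization guarantees follow. A monolithic analytic model trained for this task on one small patch of data recombines *all* images correctly, and such models exist whenever the composition can be inverted analytically. For compositions that lose information, such as soft occlusion, an autoencoder with the most slots and the least width that fit the data identifies the slots and renders unseen combinations. In both cases the composition ranges over an infinite-dimensional class, the test error is bounded by a power of the training error, and $n$ unlabeled samples give error $O(n^{-\alpha})$.

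## 1 Introduction

People understand new scenes by recombining familiar parts [1]. They do so without being told what the parts are or how they fit together.

Wiedemer et al. [2] formalized this ability through data-generating processes
$$f(z)=C\big(\varphi_1(z_1),\dots,\varphi_K(z_K)\big),\tag{1}$$
in which component functions $\varphi_k$ render the parts and a composition function $C$ assembles them. Their guarantee needs labeled latents, a known $C$, an exact fit, and one point at which the hidden components are already correct. They name each of these as an open problem. Later work removed the labels by prescribing the form of $C$. A recent account [3] describes sums with polynomial interaction terms [4] as the largest class known to be identifiable outside the training support.

The motivation for (1) in [2] is more general than any such form: generating a component is intricate, while composing components is simple. We show that this contrast, once made precise, is enough to learn from. Our contributions are the following.

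- We prove that the only smooth ways to recombine nearby images are exchanges of whole slots (Theorem 1). The slots are therefore determined by the set of training images.
- We prove that a model *without any slot structure* generalizes compositionally if it is analytic and has small unsupervised loss on a single patch (Theorem 2).
- We prove an error bound for autoencoders that have no labels, no initial point, and no parametric family for $C$ (Theorem 3). This addresses the four problems of [2] together.
- We derive polynomial finite-sample rates (Corollary 1) and show how the conclusions fail without the main conditions (Section 4).

## 2 Related Work

**Representation learning.** Latent factors cannot be identified from unlabeled data without further assumptions [5]. Identification and extrapolation are known for slots that act on disjoint pixels [6, 7], for additive decoders [8], and for polynomial interactions of degree at most two [4]. Matthes et al. [9] extend identification to higher orders and to sparse Jacobians. These results assume an exact fit and constrain which derivatives of the decoder vanish. We require no derivative to vanish, but we assume perturbed components, so neither set of results contains the other. Brady et al. [3] argue that the biases needed for compositional generalization are hard to impose on a feed-forward encoder. Theorem 2 gives a setting in which a data-independent bias on a feed-forward map suffices.

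**Empirical approaches.** Slot Attention [10] fixes $C$ to be mask compositing. Other methods mix the codes of two images and ask for a realistic result [11, 12, 13]. The loss in Theorems 1 and 2 is a local version of their idea.

**Theoretical approaches to OOD generalization.** With observed inputs, extrapolation to new combinations has been analyzed for additive [14], bilinear [15], and ridge-type models [16]. Stable extrapolation of analytic functions is also well studied [17, 18]. In our setting $f$ is not analytic, the inputs of $C$ are hidden, and the training inputs of $C$ have measure zero.

**Mathematical tools.** Our counting argument descends from the proof that most functions are not superpositions of much smoother ones [19, 20]. Definition 1 is a form of local nondeterminism [21], and roughness as a source of uniqueness is familiar from rough path theory [22]. Smooth curves that are not pluripolar were first constructed by Diederich and Fornæss [23]. We need an almost-sure version, which we prove using Demailly's approximation technique [24, 25].

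## 3 A framework for learning the composition

We write $[K]=\{1,\dots,K\}$ and $|\cdot|$ for the maximum norm. Thus the closed ball $\mathbb B(z,r)$ is a box and the open complex ball $\Delta(y,r)$ is a polydisc. The $\mathcal C^s$ norm bounds all derivatives up to order $s$. The vector $z_{-k}$ is $z$ without slot $k$.

### 3.1 Compositionality

The data are generated by (1). Each $\varphi_k:\mathbb R^{D_k}\to[-1,1]^{M_k}$ is $\mathcal C^2$ with finite norm. Put $D=\sum_kD_k$ and $M=\sum_kM_k$. The composition $C:\mathbb R^M\to\mathbb R^N$ is real analytic and maps $[-1,1]^M$ into $[-1,1]^N$.

Training latents follow a distribution $P$ on a bounded connected open set $S\subset\mathbb R^D$, with a density bounded below on each compact subset. The set $S$ may be an arbitrarily thin band around a diagonal. We write $S_k$ for its projection to slot $k$ and $X=f(S)$ for the training images. The learner sees only images.

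We call components intricate if their values at nearby points do not determine each other too precisely.

**Definition 1 (Intricate components).** Let $\nu\ge1$ be an integer. Random components are *$\nu$-intricate* if every point of $S$ has an open box neighborhood $U=U_1\times\dots\times U_K$ and a $\delta_0>0$ with the following property. For all $k$, all $\delta<\delta_0$, and all $\delta$-separated points $t_1,\dots,t_n\in U_k$, the vector $(\varphi_k(t_1),\dots,\varphi_k(t_n))$ has density at most $\delta^{-\nu n}$, conditionally on the restrictions $\varphi_l|_{U_l}$, $l\ne k$.

The components are drawn once, after $C$ and $S$ are fixed. All training and test images come from that one draw.

**Proposition 1.** *Any components with values in a compact subset of the open cube become $\nu$-intricate, with $\nu=3\max_kM_k+1$, after a random perturbation of arbitrarily small $\mathcal C^2$ norm. If all slots share one component function, they can share the perturbation, provided $z_k\neq z_l$ on $S$ for $k\ne l$.*

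### 3.2 Compositional generalization

Given scenes $z^1,\dots,z^J$ and a map $\pi:[K]\to[J]$, define the *swap*
$$z^\pi=\big(z_1^{\pi(1)},\dots,z_K^{\pi(K)}\big).$$
It takes slot $k$ from scene $\pi(k)$. A model generalizes compositionally if it produces $f(z^\pi)$ from the images $f(z^1),\dots,f(z^J)$ even when $z^\pi\notin S$. The case of most interest is $J=K$ with $\pi$ a permutation.

**Definition 2 (Models).** A function on a cube is *$B$-analytic* if it extends holomorphically to the complex $1/B$-neighborhood of the cube and is bounded there by $B$. We consider three classes of models of *size $B$*. In each, $J\le B$.

- A *recombiner* is a map $m(x^1,\dots,x^J)=\hat C(E_1(x^1),\dots,E_J(x^J))$ with features $E_j:[-1,1]^N\to[-1,1]^{W_j}$. Its *width* $W=\sum_jW_j$, the $\mathcal C^2$ norms of the $E_j$, and the $\mathcal C^{2\nu}$ norm of $\hat C$ are at most $B$.
- A *monolithic model* is any $B$-analytic map $m:[-1,1]^{NJ}\to\mathbb R^N$.
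- An *autoencoder* has an encoder $\hat g=(\hat g_1,\dots,\hat g_J):[-1,1]^N\to\mathbb R^D$ with nonempty slots of arbitrary dimensions, and a decoder $\hat f=\hat C(\hat\varphi_1,\dots,\hat\varphi_J)$ with $\hat\varphi_j$ taking values in $[-1,1]^{W_j}$. The width and the $\mathcal C^2$ norms of $\hat g$ and $\hat\varphi_j$ are at most $B$, and $\hat C$ is $B$-analytic.

Every function that is analytic near a cube is $B$-analytic for some $B$. This includes networks built from softmax and analytic activations. Monolithic models and autoencoders are recombiners of bounded size, with $E_j=\mathrm{Id}$ and $E_j=\hat\varphi_j\circ\hat g_j$ respectively.

**Definition 3 (Losses).** For $x^*\in X$ and $r>0$, the *patch loss* of a recombiner is
$$\mathcal L_{x^*,r}(m)=\sup_{x^1,\dots,x^J\in X\cap\mathbb B(x^*,r)}\Big(|m(x^1,\dots,x^1)-x^1|+\operatorname{dist}\big(m(x^1,\dots,x^J),X\big)\Big).$$
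The *reconstruction error* of an autoencoder is $\mathcal R=\mathbb E_{z\sim P}\,|\hat f(\hat g(f(z)))-f(z)|^2$.

Both losses depend only on training images. The patch loss asks for some valid image and does not say which.

### 3.3 Sufficient conditions for compositional generalization

Consider first $f(z)=(z_1,w_1(z_1),z_2,w_2(z_2))$ with rough scalar functions $w_k$. Taking the first half of one image and the second half of another is a linear operation. Averaging their latents is much harder, because it requires computing $w_1((s+t)/2)$ from features of $s$ and features of $t$. With $L$ choices of each, a smooth rule would produce $L^2$ unrelated values of $w_1$ from $O(L)$ numbers. The proof of Theorem 1 applies this count to every way of blending a slot.

We use the following assumptions.

- **(A1)** The components are $\nu$-intricate.
- **(A2)** On $\bar S$, the map $f$ is injective and its Jacobian has rank $D$.
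- **(A3)** For all $z\in S$ and all $k$, $\ \operatorname{rank}\big[\frac{\partial f}{\partial z}(z)\ \ \frac{\partial C}{\partial\varphi_k}(\varphi(z))\big]>D$.
- **(A4)** For all $k$, $t\in S_k$ and $w\in\mathbb R^{M_k}\setminus\{0\}$, some value $v$ of the other components satisfies $\frac{\partial C}{\partial\varphi_k}(\varphi_k(t),v)\,w\ne0$.

Assumption (A2) is standard in identifiability theory. Assumption (A3) says that some change to each hidden component would move the image off the data manifold. Assumption (A4) says that $C$ does not ignore a hidden direction in every context. It is implied by the sufficient support condition of [2].

There is a single event of probability one on which the results below hold, whenever the drawn components satisfy the listed conditions. This event does not depend on the model. Constants may depend on the drawn process.

**Theorem 1 (Smooth recombination exchanges slots).** *Assume (A1)–(A3). For every $x^*=f(z^*)\in X$, $r>0$ and $B$ there are $c,r',\varepsilon_0>0$ with the following property. If a recombiner of size $B$ has $\mathcal L_{x^*,r}(m)\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, then for some $\pi:[K]\to[J]$,*
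$$\big|m(f(z^1),\dots,f(z^J))-f(z^\pi)\big|\le c\,\varepsilon^{1/(7\nu)}\qquad\text{for all }z^1,\dots,z^J\in\mathbb B(z^*,r').$$

Conversely, every swap is a recombiner with zero loss on small patches: take $E_j=\varphi\circ f^{-1}$ on $X$. So the swaps are exactly the local solutions. In particular, $K$ is the largest number of inputs on which such a solution can depend.

**Theorem 2 (Monolithic models generalize).** *Assume (A1)–(A3). For every $x^*\in X$, $r>0$ and $B$ there are $c,\alpha,\varepsilon_0>0$ with the following property. If a monolithic model of size $B$ has $\mathcal L_{x^*,r}(m)\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, then for some $\pi:[K]\to[J]$,*
$$\big|m(f(z^1),\dots,f(z^J))-f(z^\pi)\big|\le c\,\varepsilon^{\alpha}\qquad\text{for all }z^1,\dots,z^J\in\mathbb R^D.\tag{2}$$
*If $C$ has a left inverse that is analytic near $[-1,1]^N$, then every swap is computed exactly by a monolithic model, whose loss is zero for small $r$.*

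Neither the inputs nor the output in (2) need to lie in the training support. For a permutation $\pi$, fixing all but one input at $x^*$ gives a feed-forward map that isolates one slot, on unseen images as well.

If $C$ loses information, monolithic models with zero loss may only be able to return one of their inputs. Autoencoders cover this case.

**Theorem 3 (Autoencoders generalize).** *Assume (A1)–(A4). For every compact $\Sigma\subset S$ and every $B$ there are $c,\alpha,\varepsilon_0>0$ such that each autoencoder of size $B$ with $\mathcal R\le\varepsilon$, $0<\varepsilon\le\varepsilon_0$, satisfies the following.*

*(a) It has $J\le K$ slots. If $J=K$, its width is $W\ge M$.*

*(b) If $J=K$, its slots can be ordered so that for all $k$ and all $z,z'\in\Sigma$ with $|z-z'|\le1/c$,*
$$c^{-1}|z_k-z_k'|-c\varepsilon^\alpha\le|\hat g_k(f(z))-\hat g_k(f(z'))|\le c|z_k-z'_k|+c\varepsilon^\alpha.$$

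*(c) If $J=K$ and $W=M$, then in this order, for all $z^1,\dots,z^K\in\Sigma$,*
$$\Big|\hat f\big(\hat g_1(f(z^1)),\dots,\hat g_K(f(z^K))\big)-f(z^1_1,\dots,z^K_K)\Big|\le c\,\varepsilon^\alpha.\tag{3}$$

Any compact set of test latents in $S_1\times\dots\times S_K$ is covered by (3) for a suitable $\Sigma$. Part (a) shows that $K$ and $M$ can be found from the training error.

To learn from $n$ independent training images, put $\varepsilon_n=n^{-1/N}$ and use either of the following rules.

- *Monolithic rule.* Compute the patch loss with the sample in place of $X$. Say that $m$ uses input $j$ if replacing the $j$th argument of $m(x^*,\dots,x^*)$ by some sample changes the output by at least $1/\log n$. Among models that have loss at most $\varepsilon_n$ and use every input, choose one with the largest $J$.
- *Autoencoder rule.* Among autoencoders with empirical reconstruction error at most $\varepsilon_n$, choose the largest $J$ and then the smallest $W$.

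**Corollary 1 (Finite samples).** *Let $B$ be large enough. For the monolithic rule, assume (A1)–(A3), that $C$ has a left inverse as in Theorem 2, and that $r$ is small enough. For the autoencoder rule, assume (A1)–(A4). Almost surely, for all large $n$, the rule returns $J=K$ with one true slot per input. The error in (2), respectively (3), is $O(n^{-\alpha})$ for some $\alpha>0$.*

All proofs are in the appendix.

## 4 Examples

**Motivating example.** The sprite experiments of [2] use the pixelwise composition $x=\sigma(u_1)u_1+\sigma(-u_1)u_2$. Slot Attention [10] uses $x=\sum_k\operatorname{softmax}(a)_k\,c_k$ with mask logits $a_k$ and colors $c_k$. For both, (A3) and (A4) hold as soon as $N>D$ (Appendix E). Assumption (A2) is stable under small perturbations. Theorem 3 therefore applies after perturbing any components that satisfy (A2), and the learner need not know which composition was used.

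**Scrambled observations.** Let $C(u)=\Theta(u,0)$ for an unknown analytic diffeomorphism $\Theta$ of $\mathbb R^N$. Let each $\varphi_k$ be an intricate embedding with $M_k>D_k$. Every pixel may depend on every slot, with interactions of all orders. Both parts of Theorem 2 apply.

**Violating conditions.** For the last three items, take an unseen $q\in S_1\times\dots\times S_K$ with $\varphi(q)\notin\varphi(\bar S)$, and start from the true autoencoder.

- *Smooth components.* If the $\varphi_k$ are $\mathcal C^\infty$, then $m(x^1,x^2)=f\big((f^{-1}(x^1)+f^{-1}(x^2))/2\big)$ is a recombiner with zero loss on small patches. It is not a swap, so Theorem 1 needs a gap in smoothness.
- *Non-analytic models.* Add to $C$ a smooth bump supported near $\varphi(q)$. This keeps $\mathcal R=0$ and changes the output at $q$.
- *Excess width.* Append to each $\varphi_k$ a narrow bump centered at $q_k$, and add the product of these $K$ channels to one pixel. Again $\mathcal R=0$ and the output at $q$ is wrong. So Theorem 3(c) needs a width restriction.
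- *Linear error bounds.* Add $\lambda^n\big(1-\|u-\varphi(q)\|_2^2/(4M)\big)^n$ to one pixel of $C$. For a small fixed $\lambda$, the size stays bounded in $n$. The error at $q$ is $\lambda^n$, while $\sqrt{\mathcal R}\le(\lambda\theta)^n$ for some $\theta<1$. Hence (3) cannot be improved to $c\sqrt{\mathcal R}$.

## 5 Discussion

**Inductive biases.** The essential bias is that the module in which information from different inputs meets is much smoother than the components. This excludes ReLU networks and hard occlusion in that module. The other modules need only $\mathcal C^2$ bounds. The autoencoder must also know the dimension $D$ of the data manifold.

**Perturbed components.** The results hold almost surely after a perturbation, and Section 4 shows that they cannot hold for all components. The information that identifies the slots lies in fine detail, so the constants deteriorate as the perturbation shrinks. Whether natural data offer enough such detail above the noise level is an empirical question that we have not tested.

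**Error bounds.** The exponent in Theorem 1 is explicit. The extrapolation exponents come from compactness arguments and may be very small. The guarantees apply to every model with small loss, but we do not show how to find one efficiently.

## 6 Conclusion

When intricate components are composed by an analytic rule, unlabeled images determine the slots and the appearance of their unseen combinations, and they do so stably. The rule does not have to be known. If it can be inverted analytically, the model does not need slots either.

## References

[1] J. Fodor, Z. Pylyshyn. Connectionism and cognitive architecture. *Cognition*, 1988.

[2] T. Wiedemer, P. Mayilvahanan, M. Bethge, W. Brendel. Compositional generalization from first principles. arXiv:2307.05596.

[3] J. Brady, B. Schölkopf, T. Kipf, S. Buchholz, W. Brendel. Is generation required for data-efficient perception? arXiv:2512.08854.

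[4] J. Brady et al. Interaction asymmetry: a general principle for learning composable abstractions. arXiv:2411.07784.

[5] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

[6] J. Brady et al. Provably learning object-centric representations. *ICML*, 2023.

[7] T. Wiedemer et al. Provable compositional generalization for object-centric learning. arXiv:2310.05327.

[8] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

[9] S. Matthes, Z. Han, H. Shen. Mechanistic independence: a principle for identifiable disentangled representations. arXiv:2509.22196.

[10] F. Locatello et al. Object-centric learning with Slot Attention. *NeurIPS*, 2020.

[11] Q. Hu et al. Disentangling factors of variation by mixing them. arXiv:1711.07410.

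[12] C. Beckham et al. On adversarial mixup resynthesis. *NeurIPS*, 2019.

[13] W. Jung, D. H. Lee, S. Hong. Disentangled representation learning via modular compositional bias. arXiv:2510.21402.

[14] K. Dong, T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*, 2023.

[15] M. Simchowitz, A. Gupta, K. Zhang. Tackling combinatorial distribution shift: a matrix completion perspective. arXiv:2307.06457.

[16] M. Šola, X. Shen, P. Bühlmann. Distributional extrapolation for interactions. arXiv:2608.19849.

[17] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.

[18] B. Adcock, S. Brugiapaglia, X. Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709.

[19] A. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR*, 1954.

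[20] A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

[21] L. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 1978.

[22] M. Hairer, N. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.*, 2013.

[23] K. Diederich, J. E. Fornæss. A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.*, 1982.

[24] T. Ohsawa, K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.*, 1987.

[25] J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.*, 1992.

[26] M. Klimek. *Pluripotential Theory*. Oxford, 1991.

[27] E. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[28] A. Brudnyi. Local inequalities for plurisubharmonic functions. *Ann. of Math.*, 1999.

## A Proof of Theorem 1

**Notation.** Constants in $O(\cdot)$ may depend on the drawn process, on $B$, and on the points and sets fixed so far. They never depend on the model or on $\varepsilon$.

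**Setup.** By (A2) and a partition of unity, there is a compactly supported $\mathcal C^2$ map $g:\mathbb R^N\to\mathbb R^D$ with $g\circ f=\mathrm{Id}$ on $\bar S$. Call a closed box with rational corners *good* if it lies in one of the neighborhoods of Definition 1. There are countably many good boxes, and their interiors cover $S$.

Put $\Psi_k(u,z_{-k})=C(u,\varphi_{-k}(z_{-k}))$, with $u$ in position $k$. The columns of $\partial f/\partial z_k$ lie in the range of $\partial C/\partial\varphi_k$. So (A3) says that the Jacobian of $\Psi_k$ has rank at least $D+1$ at $(\varphi_k(z_k),z_{-k})$.

**Lemma 1 (No low-rank grids).** *Almost surely, for every good box $U$, every $k$, every integer $R$, and all sufficiently large $L$, there is no family $z^{ab}\in U$, $a,b\in[L]$, such that:*

1. *the $L^2$ points $z_k^{ab}$ are $2L^{-6}$-separated;*
2. *the $(D+1)$st singular value of the Jacobian of $\Psi_k$ at each $(\varphi_k(z^{ab}_k),z^{ab}_{-k})$ is at least $1/R$;*
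3. *$|f(z^{ab})-T_bp_a|\le RL^{-7\nu}$ for some $p_a\in[-R,R]^R$ and $T_b\in[-R,R]^{N\times R}$.*

*Proof.* Fix $U,k,R$ and put $\epsilon=L^{-7\nu}$. The conditions weaken as $R$ grows, so it suffices to work on the event that $\varphi_k$ is $R$-Lipschitz. Condition on the other components as in Definition 1. This fixes $\Psi_k$.

Let $Y\subset[-1,1]^{M_k}\times U_{-k}$ be the compact set on which the singular value in (2) is at least $1/R$. The domain of $\Psi_k$ has dimension $M_k+D-D_k$. Near each point of $Y$, some $D+1$ coordinates of $\Psi_k$ and $M_k-D_k-1$ input coordinates form a bi-Lipschitz chart. Finitely many such charts cover $Y$. Hence, for fixed $c$ and uniformly in $y\in\mathbb R^N$, the set $Y\cap\{|\Psi_k-y|\le c\epsilon\}$ is covered by $O(\epsilon^{-(M_k-D_k-1)})$ sets of diameter $O(\epsilon)$. Let $A(y)$ be the $R\epsilon$-neighborhood of its projection to $\mathbb R^{M_k}$. Then
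$$\operatorname{vol}A(y)=O(\epsilon^{D_k+1}).$$

Suppose a family exists. Round each $z_k^{ab}$ to a point $t_{ab}$ of a fixed $\epsilon$-net of $U_k$ of size $O(\epsilon^{-D_k})$. The rounded points are $L^{-6}$-separated. Round the entries of $p_a$ and $T_b$ to multiples of $\epsilon$. For a suitable $c=c(R)$, we then have $\varphi_k(t_{ab})\in A(T_bp_a)$ for all $a,b$.

There are $e^{O(L\log L)}$ choices of the rounded $p_a$ and $T_b$. By Definition 1 and a union bound, the probability of any such configuration is at most
$$e^{O(L\log L)}\Big(O(\epsilon^{-D_k})\cdot L^{6\nu}\cdot O(\epsilon^{D_k+1})\Big)^{L^2}=e^{O(L\log L)}\big(O(L^{-\nu})\big)^{L^2}.$$
This is summable in $L$, and the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 1.*

*Step 1.* We express the model in latent space. Define
$$\mu(z^1,\dots,z^J)=g\big(m(f(z^1),\dots,f(z^J))\big).$$
Its $\mathcal C^2$ norm is $O(1)$. Choose $r_1$ so small that $\mathbb B(z^*,r_1)\subset S$ and $f$ maps this box into the patch. For inputs in this box, the output of $m$ is within $\varepsilon$ of some $f(z)$ with $z\in\bar S$. Thus $\mu=z+O(\varepsilon)$, and
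$$m(f(z^1),\dots,f(z^J))=f(\mu)+O(\varepsilon),\qquad \mu(z,\dots,z)=z+O(\varepsilon).\tag{4}$$
For small $r_1$ and $\varepsilon_0$, the values of $\mu$ lie in a fixed good box $U$ on which condition (2) of Lemma 1 holds for some $R$ and all $k$. Put $L=\lfloor\varepsilon^{-1/(7\nu)}\rfloor$.

*Step 2.* We claim that for small $\varepsilon_0$, at each point of $\mathbb B(z^*,r_1/2)^J$ and for each $k$, at most one $j$ has $\|\partial\mu_k/\partial z^j\|\ge1/L$.

Suppose that $j\ne j'$ both do, with the norms attained at unit vectors $v,v'$. Let $\gamma(s,t)$ be the value of $\mu$ after adding $sv$ to $z^j$ and $tv'$ to $z^{j'}$. By the $\mathcal C^2$ bound there is a constant $\kappa>0$ such that on $[0,\kappa/L]^2$, both partial derivatives of $\gamma_k$ stay within $1/(2L)$ of their values at the origin. On this square, moving one argument by $\tau$ moves $\gamma_k$ by at least $\tau/(2L)$ and at most $O(\tau)$. Set
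$$z^{ab}=\gamma(4aL^{-5},\ \kappa bL^{-2}),\qquad a,b\in[L].$$
Two of these points with the same $b$ have $k$th slots at distance at least $2L^{-6}$. For different $b$, the distance is at least $\kappa L^{-3}/2-O(L^{-4})\ge2L^{-6}$. So condition (1) holds.

On this grid, the feature $E_j$ depends only on $a$, and it stays within $O(L^{-4})$ of its value at $s=0$. All other features depend only on $b$. Expand $\hat C$ in its $j$th argument around that value, to degree $2\nu-1$. The remainder is $O(L^{-8\nu})$. The Taylor polynomial has the form $T_bp_a$, where $p_a$ lists the monomials and $T_b$ the coefficients. Their dimensions and entries are $O(1)$. By (4), condition (3) holds with an $R$ that does not depend on the model. For large $L$ this contradicts Lemma 1.

*Step 3.* The map $z\mapsto\mu(z,\dots,z)-z$ is $O(\varepsilon)$ and has bounded second derivatives. Its Jacobian at $z^*$ is therefore $O(\sqrt\varepsilon)$. So at $(z^*,\dots,z^*)$, the sum $\sum_j\partial\mu_k/\partial z^j$ is within $O(\sqrt\varepsilon)$ of the projection onto slot $k$. Some index $j=\pi(k)$ has $\|\partial\mu_k/\partial z^j\|\ge1/(2B)$ there. This norm stays above $1/(4B)$ on $\mathbb B(z^*,r')^J$ for a fixed $r'\le r_1/2$.

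By Step 2, all other partial Jacobians of $\mu_k$ have norm below $1/L$ on this set. Moving every other input to $z^{\pi(k)}$ and using (4) gives $\mu_k=z_k^{\pi(k)}+O(1/L)$. Hence $m=f(z^\pi)+O(1/L)$. ∎

## B Proof of Theorem 2

The set $\varphi_k(S_k)$ has measure zero. We show that an analytic function which is small on any piece of it must nevertheless be small everywhere.

**Setup.** A set in $\mathbb C^d$ is *pluripolar* if it lies locally in $\{p=-\infty\}$ for a plurisubharmonic (psh) function $p\not\equiv-\infty$. Let $\mathcal H_T$, $T\ge1$, be the set of holomorphic $F$ on $\Delta(0,2)$ with $|F|\le e^T$ and $\sup_{\Delta(0,1)}|F|\ge1$. We use four classical facts.

**(F1)** Real cubes and open sets are not pluripolar. Countable unions of pluripolar sets are pluripolar [26]. The critical values of a holomorphic map, meaning its values at points where the Jacobian is not surjective, lie in countably many complex submanifolds of positive codimension [27]. They are therefore pluripolar.

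**(F2) Two constants.** Let $\Omega$ be a domain, $E\subset\Omega$ not pluripolar, and $Y\subset\Omega$ compact. There is $\beta>0$ such that every holomorphic $G$ on $\Omega$ with $|G|\le1$ satisfies $\sup_Y|G|\le(\sup_E|G|)^\beta$.

Indeed, counterexamples for $\beta=2^{-i}$ give positive multiples $p_i\le0$ of $\log|G_i|$ with $\max_Yp_i=-1$ and $p_i\le-2^i$ on $E$. They are bounded in $L^1_{\rm loc}$ by the compactness theorem for subharmonic functions. So $\sum_i2^{-i}p_i\not\equiv-\infty$ is psh and equals $-\infty$ on $E$.

**(F3) Cartan–Remez inequality** (see [28]). There are $c_1,c_2>0$ depending only on $d$ such that for all $F\in\mathcal H_T$ and $\tau\ge0$,
$$\operatorname{vol}\{y\in[-1,1]^d:|F(y)|\le e^{-\tau T}\}\le c_1e^{-c_2\tau}.$$
To obtain this form, use (F2) to find a point of the real cube with $|F|\ge e^{-O(T)}$. Then apply Cartan's one-variable lemma on each ray from that point and integrate over directions.

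**(F4) Ohsawa–Takegoshi extension from a point** [24, 25]. If $w$ is psh on $\Delta(0,e)$ and $w(y_0)=0$, there is a holomorphic $F$ with $F(y_0)=1$ and $\int|F|^2e^{-2w}$ bounded by a constant depending only on $d$. By the mean value inequality, whenever $\Delta(y,\rho)\subset\Delta(0,e)$,
$$|F(y)|\le c_3\,\rho^{-d}\exp\Big(\sup_{\Delta(y,\rho)}w\Big),\qquad c_3=c_3(d).\tag{5}$$

In the next two lemmas we fix $k$ and write $\varphi=\varphi_k$ and $d=M_k$.

**Lemma 2.** *Let $a=(3\nu+1)/c_2$. Almost surely, for every good box $U$, every integer $T\ge1$, and all sufficiently large integers $s$, the following holds with $r=e^{-s}$. For every $t$ with $\mathbb B(t,r)\subset U_k$ and every $F\in\mathcal H_T$, there is $t'\in\mathbb B(t,r^2)$ such that $y'=(\varphi(t')-\varphi(t))/r$ satisfies $|y'|\le1/2$ and $|F(y')|\ge e^{-aTs}$.*

*Proof.* Since $\varphi$ is Lipschitz, $|y'|\le1/2$ holds for all $t'\in\mathbb B(t,r^2)$ once $s$ is large. Put $\theta=e^{-aTs}$. Truncating Taylor series gives a $\theta$-net of $\mathcal H_T$ for the supremum norm on $\Delta(0,1)$, with $e^{O(s^{d+1})}$ elements, all in $\mathcal H_T$. These functions have a common Lipschitz constant $\ell\ge1$ on $\Delta(0,1)$.

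Suppose the conclusion fails for $t$ and $F$. Choose a row of $n=\lfloor1/(2r)\rfloor$ consecutive points $t_i$ of the lattice $r^3\mathbb Z^{D_k}$ inside $\mathbb B(t,r^2)$. Round $F$ to a net element $F'$, and round $\varphi(t)$ to a point $x$ of a grid with mesh $r\theta/\ell$. Then every $\varphi(t_i)$ lies in
$$\{y\in\mathbb B(x,r):|F'((y-x)/r)|\le3\theta\}.$$
By (F3), this set has volume $O(e^{-c_2as})=O(r^{3\nu+1})$. By Definition 1 with $\delta=r^3$, the event has probability at most $(O(r))^n\le2^{-n}$ for each choice of the row, $x$ and $F'$. There are $e^{O(s^{d+1})}$ choices, while $n$ grows exponentially in $s$. The Borel–Cantelli lemma applies. ∎

**Lemma 3.** *Almost surely, $\varphi_k(V)$ is not pluripolar for any nonempty open $V\subset S_k$.*

*Proof.*

*Step 1.* Otherwise, there are $t_0\in V$ and a psh function $p\not\equiv-\infty$ on a ball around $\varphi(t_0)$ with $p(\varphi(t))=-\infty$ for all $t$ near $t_0$. The point $t_0$ is interior to $U_k$ for some good box $U$. For $t$ near $t_0$ and large integers $s$, define
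$$\Lambda(t,s)=\max_{\bar\Delta(\varphi(t),e^{-s})}p,\qquad\lambda(t,s)=\Lambda(t,s-1)-\Lambda(t,s),\qquad q(t,s)=s\,\lambda(t,s).$$
These are finite, and $\lambda>0$ by the maximum principle. Put $a'=2a+d+1$. Fix an integer $T$ with $\log(T/3)\ge2a'$ and $e^T\ge2^dc_3$.

*Step 2.* We show that for each such $(t,s)$ there is $(t',s')$ with
$$|t'-t|\le e^{-2s},\qquad s'\ge s+2,\qquad q(t',s')\le\tfrac12q(t,s),\qquad\Lambda(t',s')\ge\Lambda(t,s)-a'q(t,s).\tag{6}$$
Put $r=e^{-s}$ and
$$w(y)=T\,\frac{p(\varphi(t)+ry)-\Lambda(t,s)}{\lambda(t,s)}.$$
Then $w\le T$ on $\Delta(0,e)$, and $w(y_0)=0$ for some $|y_0|\le1$. Take $F$ from (F4). Inequality (5) with $\rho=1/2$ shows that $F\in\mathcal H_{2T}$. Lemma 2 gives $t'$ and $y'$ with $|F(y')|\ge e^{-2aTs}$. Now apply (5) at $y'$ with $\rho=e^{-Ts}/r$:
$$-2aTs\le\log c_3+dTs+T\,\frac{\Lambda(t',Ts)-\Lambda(t,s)}{\lambda(t,s)}.$$
Hence $\Lambda(t',Ts)\ge\Lambda(t,s)-a'q(t,s)$.

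Since $|y'|\le1/2$ and $1/2+1/e<1$, we also have $\Lambda(t',s+1)\le\Lambda(t,s)$. Therefore
$$\sum_{i=s+2}^{Ts}\frac{q(t',i)}{i}=\Lambda(t',s+1)-\Lambda(t',Ts)\le a'q(t,s).$$
The weights $1/i$ sum to at least $\log(T/3)\ge2a'$. So some $s'\in[s+2,Ts]$ has $q(t',s')\le q(t,s)/2$. Finally, $\Lambda(t',s')\ge\Lambda(t',Ts)$, which proves (6).

*Step 3.* Iterate (6) from $(t_0,s_0)$ with $s_0$ large. The points $t_i$ stay near $t_0$ and converge to some $t_\infty$, while $s_i\to\infty$. Moreover,
$$\Lambda(t_i,s_i)\ge\Lambda(t_0,s_0)-2a'q(t_0,s_0)\quad\text{for all }i.$$
Upper semicontinuity gives $p(\varphi(t_\infty))>-\infty$, a contradiction. ∎

*Proof of Theorem 2.* Take $\pi$ and $r'$ from Theorem 1. For hidden states $u^1,\dots,u^J\in[-1,1]^M$, define
$$G(u^1,\dots,u^J)=m\big(C(u^1),\dots,C(u^J)\big)-C\big(u_1^{\pi(1)},\dots,u_K^{\pi(K)}\big).$$
This function is holomorphic and $O(1)$ on a complex neighborhood of the cube that depends only on $C$ and $B$. It is $O(\varepsilon^{1/(7\nu)})$ when each of the $JK$ blocks $u_k^j$ lies in $\varphi_k(\mathbb B(z_k^*,r'))$.

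These sets are not pluripolar by Lemma 3, and they do not depend on the model. Apply (F2) to one block at a time, with the other blocks fixed. Each application extends that block to its whole cube and raises the bound to a fixed positive power. After $JK$ applications, $G=O(\varepsilon^\alpha)$ on the full cube. Substituting $u^j=\varphi(z^j)$ gives (2).

If $\Gamma=(\Gamma_1,\dots,\Gamma_K)$ is an analytic left inverse of $C$, then $m=C(\Gamma_1(x^{\pi(1)}),\dots,\Gamma_K(x^{\pi(K)}))$ computes the swap. For small $r$, the latents of the patch lie in a box inside $S$, because $g$ is Lipschitz. Boxes are closed under swaps, so the loss is zero. ∎

## C Proof of Theorem 3

**Setup.** Put $h=\hat g\circ f$ and $\hat u_j=\hat\varphi_j\circ h_j$. Both have $\mathcal C^2$ norm $O(1)$. Put $\varepsilon'=\varepsilon^{1/(D+2)}$ and $\eta=(\varepsilon')^{1/(7\nu)}$. In Steps 1–3 we fix $z^*\in S$. All radii may depend on $z^*$ but not on the model.

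*Step 1: the autoencoder swaps slots locally.* The error $\hat f\circ h-f$ is $O(1)$-Lipschitz, and the density of $P$ is locally bounded below. An error of size $\theta$ near $z^*$ thus forces $\mathcal R\ge c\,\theta^{D+2}$. So the error is $O(\varepsilon')$ near $z^*$, and its Jacobian at $z^*$ is $O(\sqrt{\varepsilon'})$.

By (A2) and the chain rule, the smallest singular value of the Jacobian of $h$ at $z^*$ is bounded below. The inverse function theorem makes $h$ uniformly bi-Lipschitz on a fixed box in $S$ around $z^*$. The image of this box contains a ball of fixed radius around $h(z^*)$.

For $z^1,\dots,z^J$ close enough to $z^*$, the code $(h_1(z^1),\dots,h_J(z^J))$ lies in that ball, so it equals $h(\mu)$ for some $\mu$ in the box. It decodes to $f(\mu)+O(\varepsilon')$. The recombiner $\hat f(\hat g_1(x^1),\dots,\hat g_J(x^J))$ therefore has loss $O(\varepsilon')$ on a fixed patch. Theorem 1 gives a map $\pi$ and a fixed box $V\subset S$ around $z^*$ such that, for $z^1,\dots,z^J\in V$,
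$$\hat C\big(\hat u_1(z^1),\dots,\hat u_J(z^J)\big)=f(z^\pi)+O(\eta).\tag{7}$$
Applying $g$ shows that $\mu=z^\pi+O(\eta)$, so
$$\big(h_1(z^1),\dots,h_J(z^J)\big)=h(z^\pi)+O(\eta).\tag{8}$$

If some $j$ were outside the image of $\pi$, then (8) would make $h_j$ constant on $V$ up to $O(\eta)$. For small $\eta$ this contradicts the lower bound on the Jacobian of $h$. Hence $\pi$ is surjective and $J\le K$.

From now on let $J=K$, and order the slots so that $\pi=\mathrm{Id}$. In (8), take $z^k=z'$ and all other inputs equal to $z$. This gives
$$|h_k(z')-h_k(z)|=|h(z_k',z_{-k})-h(z)|+O(\eta).$$
Since $h$ is bi-Lipschitz, (b) holds on $V$.

*Step 2: the true components are analytic functions of the learned ones.* Fix $k$. Suppose that $\frac{\partial C}{\partial\varphi_k}(\varphi_k(z_k^*),\varphi_{-k}(b))\,w=0$ for all $b\in V_{-k}$. By Lemma 3 and (F2), applied block by block, the same equation holds for every value of the other components. So $w=0$ by (A4).

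We can thus choose $M_k$ pairs, each consisting of a pixel $i$ and a context $b\in V_{-k}$, such that the functions $u\mapsto C_i(u,\varphi_{-k}(b))$ form a map $\Phi$ with invertible Jacobian at $\varphi_k(z_k^*)$. Form $\hat\Phi$ from the same pixels of $\hat C$, with its other arguments fixed at $\hat u_l(z_k^*,b)$, $l\neq k$. By (7),
$$\hat\Phi(\hat u_k(z))=\Phi(\varphi_k(z_k))+O(\eta)\qquad(z\in V).$$

The map $\Phi$ has a holomorphic Lipschitz inverse on a fixed ball around $\Phi(\varphi_k(z^*_k))$, with values in $\Delta(\varphi_k(z_k^*),1/(2B))$. The map $\hat\Phi$ is $O(1)$-Lipschitz on $\Delta(\hat u_k(z^*),1/(2B))$. For a fixed $\rho\le1/(8B)$ and small $\eta$, the map $H=\Phi^{-1}\circ\hat\Phi$ is therefore holomorphic on $\Delta(\hat u_k(z^*),4\rho)$. After shrinking $V$, we have for every $k$
$$\hat u_k(V)\subset\Delta(\hat u_k(z^*),\rho),\qquad H(\hat u_k(z))=\varphi_k(z_k)+O(\eta)\quad(z\in V).\tag{9}$$

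*Step 3: smallness propagates locally.* Put $\psi_k(z)=(\varphi_k(z_k),\hat u_k(z))$. Call $G$ *admissible* if it is holomorphic and bounded by $1$ on the complex $1/B$-neighborhood of $[-1,1]^{M_k+W_k}$. We claim that $W_k\ge M_k$ for small $\eta$. We also claim that for each box $V'\subset V$ of positive radius there are $c,\beta>0$ such that, if $W_k=M_k$,
$$\sup_V|G\circ\psi_k|\le c\Big(\sup_{V'}|G\circ\psi_k|+\eta\Big)^\beta\quad\text{for all admissible }G.\tag{10}$$

Consider any sequence of models with a common $W_k$ and $\eta_n\to0$. By the Arzelà–Ascoli and Montel theorems, a subsequence satisfies $\hat u_k^n\to\hat u$ uniformly on $V$ and $H_n\to H_\infty$ locally uniformly on $\Omega=\Delta(\hat u(z^*),3\rho)$. By (9), $H_\infty(\hat u(z))=\varphi_k(z_k)$ on $V$. By Lemma 3 and (F1), these values cannot all be critical as $z$ ranges over the interior of $V'$. So the Jacobian of $H_\infty$ is surjective at $\hat u(z')$ for some interior point $z'$ of $V'$. This forces $W_k\ge M_k$ and proves the first claim.

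Now let $W_k=M_k$ and suppose that (10) fails for every $c$ and $\beta$. Then there are models and admissible $G_n$ with
$$\sup_V|G_n\circ\psi_k^n|>n\,\tau_n^{1/n},\qquad\tau_n=\sup_{V'}|G_n\circ\psi^n_k|+\eta_n.\tag{11}$$
In particular $\eta_n\le\tau_n\to0$, so the previous paragraph applies. Define $\tilde G_n(y)=G_n(H_n(y),y)$ on $\Omega$. By (9) and Cauchy's estimates,
$$\tilde G_n\circ\hat u_k^n=G_n\circ\psi_k^n+O(\eta_n)\quad\text{on }V.\tag{12}$$

The Jacobian of $H_\infty$ at $\hat u(z')$ is invertible. For large $n$, the $H_n$ are thus uniformly bi-Lipschitz on a fixed ball around $\hat u(z')$. Their inverses are defined on a fixed polydisc $\Delta(\varphi_k(z_k'),2\rho')$. On a small fixed box $V''\subset V'$ around $z'$, equation (9) gives $H_n^{-1}(\varphi_k(z_k))=\hat u_k^n(z)+O(\eta_n)$. By (12), it follows that $\tilde G_n\circ H_n^{-1}=O(\tau_n)$ on the fixed set $\varphi_k(V''_k)$.

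Lemma 3 and (F2) now give $\tilde G_n\circ H_n^{-1}=O(\tau_n^{\beta_1})$ on $\Delta(\varphi_k(z_k'),\rho')$. For large $n$, the image of this polydisc under $H_n^{-1}$ contains a fixed ball around $\hat u(z')$. A second use of (F2) gives $\tilde G_n=O(\tau_n^{\beta_2})$ on $\Delta(\hat u(z^*),2\rho)$, which contains $\hat u^n_k(V)$. With (12), this contradicts (11) for large $n$. So (10) holds.

*Step 4: from local to global.* Enlarge $\Sigma$ to a nonempty compact connected subset of $S$. Cover it by the interiors of finitely many boxes $V$ from Steps 1–3, centered in $\Sigma$. Their overlap graph is connected. Choose $\varepsilon_0$ small enough for all of them.

Overlapping boxes have the same $\pi$ when $\eta$ is small. Otherwise, inputs in their intersection would give two swaps in $S$ at a fixed positive distance, whose images agree up to $O(\eta)$ by (7). This is impossible because $g$ is Lipschitz. One ordering of the slots therefore works on all boxes. A Lebesgue number of the cover gives (b), and Steps 1 and 3 give (a).

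If $W=M$, then $W_k=M_k$ for every $k$. Fix one box $V^0$ of the cover. Applying (10) along paths in the overlap graph gives, with new constants,
$$\sup_\Sigma|G\circ\psi_k|\le c\Big(\sup_{V^0}|G\circ\psi_k|+\eta\Big)^\beta\quad\text{for all admissible }G.\tag{13}$$
Consider one pixel of $\hat C(\hat u_1,\dots,\hat u_K)-C(u_1,\dots,u_K)$. We may assume that $B$ is large enough for $C$ to be $B$-analytic. After division by $2B$, this function is admissible in each pair $(u_k,\hat u_k)$ when the other pairs are fixed. By (7), it is $O(\eta)$ at $(\psi_1(z^1),\dots,\psi_K(z^K))$ for $z^1,\dots,z^K\in V^0$. Apply (13) for $k=1,\dots,K$ in turn, extending each $z^k$ from $V^0$ to $\Sigma$. This proves (3). ∎

## D Proof of Corollary 1

*Monolithic rule.* For small $r$, the latents of the patch lie in a closed box inside $S$. Almost surely, for large $n$, every point of this box is within $O((\log n/n)^{1/D})$ of a sampled latent. Since $N>D$ by (A3), this distance is $o(\varepsilon_n)$.

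The true swap with $J=K$ and $\pi=\mathrm{Id}$ therefore has empirical loss at most $\varepsilon_n$. It uses every input by (A2). Conversely, the models are uniformly Lipschitz, so empirical loss at most $\varepsilon_n$ implies $\mathcal L_{x^*,r/2}\le2\varepsilon_n$. Theorem 2 applies. An input outside the image of $\pi$ changes the output by only $O(\varepsilon_n^\alpha)<1/\log n$. So $\pi$ is surjective for every eligible model, the largest eligible $J$ is $K$, and (2) gives the rate.

*Autoencoder rule.* The squared error is a uniformly Lipschitz function of $z$. Its empirical and population means thus differ by $O(d_n)$, where $d_n$ is the Wasserstein-1 distance between $P$ and the empirical latent distribution. Partitioning into cells of side $s$ gives $\mathbb Ed_n=O(s+\sqrt{s^{-D}/n})$. Taking $s=n^{-1/(D+2)}$ and applying McDiarmid's inequality yields $d_n=O(n^{-1/(D+2)})$ almost surely.

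Every eligible model therefore has $\mathcal R=O(\varepsilon_n+d_n)$. The true autoencoder $(g,f)$ is eligible. By Theorem 3(a), the rule selects $J=K$ and $W=M$, and (3) gives the rate. ∎

## E Details about the component and composition functions

*Proof of Proposition 1.* Let $\chi$ be smooth, supported in $(-1,1)^{D_k}$, and equal to $1$ on $[-\frac12,\frac12]^{D_k}$. Add to $\varphi_k$ the function
$$\xi(t)=\kappa\sum_{j\ge0}8^{-j}\sum_{i\in\mathbb Z^{D_k}}\omega_{ji}\,\chi(2^jt-i),$$
where the $\omega_{ji}$ are independent and uniform on $[-1,1]^{M_k}$. Use independent coefficients for different slots. The $\mathcal C^2$ norm of $\xi$ is $O(\kappa)$.

Given $\delta$-separated points with $\delta<1$, choose $j$ with $\delta/4<2^{-j}\le\delta/2$. Each point has a bump at level $j$ that equals $1$ there and vanishes at the other points. Condition on all remaining coefficients. The values at the points are then independent and uniform on cubes of side at least $\kappa\delta^3/32$. Their joint density is at most $(32/(\kappa\delta^3))^{M_kn}$, which is at most $\delta^{-\nu n}$ for small $\delta$.

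For a shared function, choose the boxes $U_k$ at mutual distance greater than $\delta_0$. The selected bumps then vanish on the other boxes, and the same argument applies. ∎

**Sigmoid composition.** For pixel values $u_1,u_2\in[0,1]$,
$$\frac{\partial x}{\partial u_1}=\sigma(u_1)\big(1+\sigma(-u_1)(u_1-u_2)\big)\ge\frac{\sigma(u_1)}2>0,\qquad\frac{\partial x}{\partial u_2}=\sigma(-u_1)>0.$$
Both partial Jacobians of $C$ are invertible $N\times N$ matrices. This gives (A4), and it gives (A3) when $N>D$. Both inequalities stay strict under small perturbations.

**Mask compositing.** Let $K\ge2$ and $p=\operatorname{softmax}(a)$. A change $(w_a,w_c)$ to the logit and color of slot $k$ changes the pixel at rate $p_k\big(w_c+w_a(c_k-x)\big)$. Since $p_k>0$, the Jacobian $\partial C/\partial\varphi_k$ has rank $N$, which gives (A3) when $N>D$. Varying the colors of the other slots varies $x$. The rate therefore vanishes in every context only if $w_a=0$ and $w_c=0$, which is (A4).
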